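# Why Does Protein Context Not Help GNNs? A Short Proof by Freezing the Protein

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are a standard tool for encoding protein–ligand complexes. Karczewski et al. (2025) proved that two ligands which message passing cannot separate stay inseparable when both are joined to the same protein. Their proof compares computation trees through two inductions. We give a short proof directly from the definition of indistinguishability. Record the protein's embeddings on one complex and treat them as constants. What remains is a GNN on the ligand alone, so it behaves identically on the other ligand, and the recorded computation is also the computation on the other complex. This one argument gives both parts of the theorem, including the part about models that mix geometric and non-geometric layers. It needs no combinatorial characterization of GNNs and no external result.

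## 1 INTRODUCTION

Structure-based drug design (SBDD) searches for small molecules, called *ligands*, that bind to a given protein. Many models for this task pass messages within the ligand, within the protein, and between the two. Message passing is known to confuse certain molecules, so it is natural to ask whether the protein can resolve the confusion.

Karczewski et al. (2025) showed that it cannot, provided every protein–ligand pair of nodes is joined by an edge whose feature is determined by its endpoints. This is their main theoretical result. The obstacle in proving it is feedback: the ligand changes the protein's embeddings, which in turn change the ligand's. Existing arguments control this feedback by describing everything a node can learn and checking that the descriptions match.

We show that no such description is needed. The hypothesis concerns *every* GNN on the ligands. In particular, it covers a GNN that has the protein's responses built in as constants.

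### 1.1 Contributions of this work

The theorem and the example molecules are taken from earlier work. This paper

1. **(Theoretical)** proves the full theorem by applying its hypothesis once, to one network; and
2. **(Methodological)** treats plain and hybrid models by the same argument, with intra- and intermolecular layers interleaved in any order.

## 2 PRELIMINARIES AND RELATED WORK

**Expressivity of GNNs.** Message-passing GNNs have the distinguishing power of color refinement (Morris et al., 2019; Xu et al., 2019). Garg et al. (2020) list graph properties that they cannot compute, and Pozdnyakov and Ceriotti (2022) and Joshi et al. (2023) study geometric versions. Decalin and bicyclopentyl are a standard indistinguishable pair (see Sato, 2020), also used by Karczewski et al. (2025). Our check of this pair is the usual covering argument (Angluin, 1980).

**Graph operations.** Equivalence under color refinement is preserved by disjoint unions and complements (see Arvind et al., 2020; Grohe, 2021; Seppelt, 2023), and hence by joins. It also coincides with fractional isomorphism (Tinhofer, 1986; Ramana et al., 1994). These facts give other routes to the first part of the theorem, which we compare in Section 4. Kunisky and Sawczuk (2026) study the analogous question for line graphs using homomorphism counts.

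**Replaying a computation.** Replacing part of a network by its recorded behavior is a classical device in distributed computing (Fischer et al., 1986). For GNNs, Shirzad and Sutherland (2026) observe that on one fixed input, a shared global memory can be replayed and absorbed into ordinary message passing. We use the same device. Our additional step is to run the resulting network on a *second* graph and conclude that the recording is valid there too.

**Setting.** Graphs are finite. A node $v$ has an input feature $z_v$, and an edge from $u$ to $v$ has a feature $e_{uv}$. In a geometric graph, $v$ also has a position $x_v\in\mathbb R^3$, which is not part of $z_v$. We write $N_G(v)$ for the neighbors of $v$ in $G$ and $\{\!\{\cdot\}\!\}$ for a multiset.

## 3 REPRESENTATION LIMITS OF GNNS ON COMPLEXES

We use the models of Karczewski et al. (2025). A *Locally Unordered* GNN (LU-GNN) starts from $h_v^{(0)}=z_v$ and computes

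$$
h_v^{(l+1)}=\mathrm{COMBINE}\Big(h_v^{(l)},\ \mathrm{AGG}\,\{\!\{\phi(h_u^{(l)},e_{uv}) : u\in N_G(v)\}\!\}\Big), \tag{1}
$$

where $\phi$, AGG and COMBINE are arbitrary functions. An LU3D-GNN is an LU-GNN run after the length $\lVert x_u-x_v\rVert$ has been appended to each edge feature $e_{uv}$.

The *run* of a network is the sequence of its node embeddings, layer by layer. Two graphs are *indistinguishable* for a class of networks if their nodes can be identified, by a single bijection, so that every network in the class has the same run on both. Two cycles are *conjoined* if they share an edge.

**Lemma 3.1.** *Some pair of connected, non-isomorphic geometric graphs is indistinguishable for LU3D-GNNs, although the two graphs differ in girth, length of the longest cycle, number of conjoined cycles and number of cut-edges.*

The *complex* $\mathcal C(P,G)$ of a protein graph $P$ and a ligand graph $G$ is their disjoint union together with an edge between every $p\in P$ and every $v\in G$. The features $e_{pv}$ and $e_{vp}$ of these new edges are fixed functions of $(z_p,z_v)$.

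A *hybrid model* uses LU3D-GNN or LU-GNN message passing inside each molecule, and LU-GNN message passing between the molecules. These steps may have different parameters and may be applied in parallel or in any order.

**Proposition 3.2** (Karczewski et al., 2025).

*(i) Let $G_1,G_2$ be indistinguishable for LU-GNNs. Then so are $\mathcal C(P,G_1)$ and $\mathcal C(P,G_2)$, for every graph $P$.*

*(ii) There are ligands $G_1,G_2$ that differ in all four properties of Lemma 3.1 and for which $\mathcal C(P,G_1)$ and $\mathcal C(P,G_2)$ are indistinguishable for hybrid models, for every protein $P$.*

Thus no readout of such a model's embeddings computes any of these four properties for all ligands. Appendix A contains the complete proofs of both statements.

## 4 FREEZING THE PROTEIN

### 4.1 Decoupling the ligand from the protein

The proof rests on two observations:

- Once the protein's embeddings are fixed, the update rule for the ligand is a GNN on the ligand alone.
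- The update rule for the protein does not mention the ligand's edges.

Take the run on $\mathcal C(P,G_1)$ and replace the edges of $G_1$ by those of $G_2$. The ligand's update equations still hold by the first observation and the hypothesis. The protein's still hold by the second. So the run is unchanged.

### 4.2 Comparison with existing proofs

The other proofs known to us all translate the hypothesis into a combinatorial certificate, build a certificate for the complexes, and translate back. Table 1 summarizes them. Its first row is the published proof. The next two are the standard routes to (i) suggested by the literature in Section 2, in their usual form without edge features.

**Table 1: Freezing needs no characterization of what GNNs can distinguish.**

| Route | Characterization needed | Main step |
|---|---|---|
| Karczewski et al. (2025) | GNNs by computation trees | One induction inside a complex, then a two-part induction across both complexes |
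| Color refinement | GNNs by colors | An induction matching multisets of colors, either on the join or on unions and complements |
| Fractional isomorphism | GNNs by colors, and colors by doubly stochastic matrices | Extend the matrix $S$ to $I\oplus S$ |
| Freezing | None | Substitute constants for the protein's embeddings |

The two standard routes are brief only after their characterizations have been granted. Our proof of the transfer to complexes never compares two neighborhoods, and its only induction is the fact that a recursion determines its solution. Part (ii) needs no further argument beyond the example, and one pair of molecules serves for both the lemma and the proposition.

## 5 CONCLUSION

A protein cannot help message passing separate two indistinguishable ligands, because its contribution on one of them could have been written into the network in advance. The proof uses nothing about how the protein processes what it receives. It therefore still applies if the protein is handled by an arbitrary deterministic encoder, with full access to the protein's own geometry.

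## 6 LIMITATIONS

**Intermolecular geometry:** As in the original theorem, protein–ligand edges carry no distances. Models that use these distances, or that choose edges by a distance cutoff, are not covered.

**Non-uniformity:** The frozen network depends on $P$ and $G_1$. It is a device for the proof, and does not replace the original model on other inputs.

## References

Angluin, D. (1980). Local and global properties in networks of processors. *STOC*, 82–93.

Arvind, V., Fuhlbrück, F., Köbler, J., and Verbitsky, O. (2020). On Weisfeiler-Leman invariance: Subgraph counts and related graph properties. *Journal of Computer and System Sciences*, 113:42–59.

Fischer, M. J., Lynch, N. A., and Merritt, M. (1986). Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1(1):26–39.

Garg, V. K., Jegelka, S., and Jaakkola, T. (2020). Generalization and representational limits of graph neural networks. *ICML*. arXiv:2002.06157.

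Grohe, M. (2021). The logic of graph neural networks. *LICS*. arXiv:2104.14624.

Joshi, C. K., Bodnar, C., Mathis, S. V., Cohen, T., and Liò, P. (2023). On the expressive power of geometric graph neural networks. *ICML*. arXiv:2301.09308.

Karczewski, R., Kaski, S., Heinonen, M., and Garg, V. (2025). What ails generative structure-based drug design: Expressivity is too little or too much? *AISTATS*. arXiv:2408.06050.

Kunisky, D. and Sawczuk, H. (2026). Transfer of Weisfeiler-Leman equivalence under graph operations. arXiv:2611.05366.

Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. (2019). Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 4602–4609.

Pozdnyakov, S. N. and Ceriotti, M. (2022). Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136.

Ramana, M. V., Scheinerman, E. R., and Ullman, D. (1994). Fractional isomorphism of graphs. *Discrete Mathematics*, 132:247–265.

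Sato, R. (2020). A survey on the expressive power of graph neural networks. arXiv:2003.04078.

Seppelt, T. (2023). Logical equivalences, homomorphism indistinguishability, and forbidden minors. arXiv:2302.11290.

Shirzad, H. and Sutherland, D. J. (2026). Global communication or graph-specific memory? arXiv:2610.05874.

Tinhofer, G. (1986). Graph isomorphism and theorems of Birkhoff type. *Computing*, 36:285–300.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. (2019). How powerful are graph neural networks? *ICLR*.

## A PROOFS OF THE REPRESENTATION LIMITS

We first fix notation. Given embeddings $h$ of the nodes of $G$, write

$$
M_v^G(h)=\{\!\{(h_u,e_{uv}) : u\in N_G(v)\}\!\}.
$$

A node can count layers and remember its input. Therefore graphs that are indistinguishable for LU-GNNs have the same run under every recursion of the form

$$
h_v^{(0)}=z_v,\qquad h_v^{(l+1)}=F_l\big(z_v,\,h_v^{(l)},\,M_v^G(h^{(l)})\big). \tag{2}
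$$

Explicitly, to realize (2) in the form (1), let $v$ store the triple $(l,z_v,h_v^{(l)})$, reading a raw input $z$ as $(0,z,z)$. Take $\phi$ and AGG to be identity maps. Then COMBINE receives $l$ and all arguments of $F_l$, so it can output the next triple. If vector values are required, name the countably many triples, messages and multisets that occur on the two graphs by distinct vectors, different from the inputs.

### A.1 The two ligands

**Proof of Lemma 3.1.** Take two paths $v_0v_1v_2v_3v_4$ and $w_0w_1w_2w_3w_4$ and the edge $v_0w_0$.

- Adding $v_4w_0$ and $w_4v_0$ gives $G_1$, two hexagons sharing the side $v_0w_0$. This is the carbon skeleton of decalin.
- Adding $v_4v_0$ and $w_4w_0$ instead gives $G_2$, two pentagons joined by the edge $v_0w_0$. This is the carbon skeleton of bicyclopentyl.

Label every node as carbon and every edge as a single bond. Draw the polygons as regular polygons in a plane, with all edges, including $v_0w_0$, of length 1. Both graphs are connected, and they differ as follows, so they are not isomorphic.

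| | Girth | Longest cycle | Conjoined cycles | Cut-edges |
|---|---|---|---|---|
| $G_1$ | 6 | 10 | present | 0 |
| $G_2$ | 5 | 5 | none | 1 |

In either graph, the neighbors of a node with subscript $i$ have subscripts $i-1$ and $i+1$ modulo 5, with one more neighbor of subscript $0$ when $i=0$. Hence, if the embeddings of all twenty nodes depend only on their subscripts, the same is true after one more layer. It is true at the input, so every LU3D-GNN has the same run on $G_1$ and $G_2$. ∎

### A.2 The complexes

**Proof of Proposition 3.2.** In (i), take the given $G_1,G_2$ and any LU-GNN. In (ii), take the pair from Lemma 3.1, with lengths appended to their edge features, and any hybrid model. In both cases $G_1$ and $G_2$ are indistinguishable for LU-GNNs. Identify their nodes accordingly. This identification does not depend on the model, and the two ligands now have the same tuple $z$ of input features.

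Fix $P$. On $\mathcal C(P,G)$, write $a^{(l)}$ for the tuple of protein embeddings and $h^{(l)}$ for the tuple of ligand embeddings. The model's updates have the form

$$
h_v^{(l+1)}=B_l\big(a^{(l)};\ z_v,\,h_v^{(l)},\,M_v^G(h^{(l)})\big), \tag{3}
$$

$$
a^{(l+1)}=A_l\big(a^{(l)};\ z,\,h^{(l)}\big), \tag{4}
$$

where $A_l$ and $B_l$ depend only on the model and on $P$. Indeed, besides $M_v^G(h^{(l)})$, a ligand node $v$ receives only the pairs $(a_p^{(l)},e_{pv})$, which are determined by $a^{(l)}$ and $z_v$. A protein node $p$ receives only messages from within $P$ and the pairs $(h_v^{(l)},e_{vp})$, all of which are determined by $a^{(l)}$, $z$ and $h^{(l)}$.

Now let $(a^{(l)},h^{(l)})_l$ be the run on $\mathcal C(P,G_1)$. Regard the $a^{(l)}$ as constants and set

$$
F_l=B_l\big(a^{(l)};\ \cdot\,,\,\cdot\,,\,\cdot\,\big).
$$

By (3), the run of recursion (2) on $G_1$ is $(h^{(l)})_l$. By indistinguishability, this is also its run on $G_2$. In other words, the same sequences satisfy (3) with $G=G_2$. Equation (4) does not involve $G$, and the initial values on the two complexes agree. Since (3), (4) and the initial values determine the run, $(a^{(l)},h^{(l)})_l$ is also the run on $\mathcal C(P,G_2)$. ∎
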